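# Secant acceleration of residual methods for symmetric nonlinear systems with few negative eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $F(x)=0$ in which $F$ is the Lipschitz gradient of a function that is strongly concave along an unknown subspace of dimension $m$ and strongly convex along its orthogonal complement. Let $\kappa$ be the condition number. If $m$ is unrestricted, order $\kappa$ evaluations are necessary. We show that a small $m$ restores the factor $\sqrt\kappa$ of convex minimization, from every initial point. With no information on the subspace, a deterministic method reaches relative residual $\varepsilon$ with $O(m^2\kappa^6+m\sqrt\kappa\log(2\kappa)\log(1/\varepsilon))$ evaluations. If $m$ is fixed and the subspace is known up to a fixed angle smaller than $45^\circ$, then $\kappa^{1/2+o(1)}\log(2/\varepsilon)$ evaluations suffice. If $m=1$ and the Jacobian is Lipschitz, a randomized method that also uses Jacobian-vector products attains this exponent with no information on the subspace. The dimension and the Lipschitz constant of the Jacobian then enter only through logarithms. The exponent $1/2$ is optimal.

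## 1 Introduction

Many large nonlinear systems have symmetric Jacobians with only a few negative eigenvalues. Examples arise from semilinear elliptic equations and from the computation of transition states. In these problems a residual evaluation is often the only affordable operation.

Birgin and Martínez [1] accelerated the residual method DF-SANE [2] by means of secant pairs, and reported large savings on Bratu problems. Their framework admits any direction with the norm of the residual. Their global theory gives convergence without a rate. Here we ask how fast residual methods can be when some fixed reflection of the residual is a descent direction for $\|F\|^2$, but that reflection is unknown.

**Assumption 1.** $F=\nabla\varphi:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz. There are $\mu>0$ and an orthogonal projector $P$ of rank $m\ge1$ such that, with $S=I-2P$,
$$\langle S(F(x')-F(x)),x'-x\rangle\ge\mu\|x'-x\|^2\quad\text{for all }x,x'.\tag{1}$$

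In other words, $\varphi$ is strongly concave along the range of $P$ and strongly convex along its kernel. We denote by $\mathcal F(\mu,L)$ the class of these maps for the given $S$, and set $\kappa=L/\mu$. Since $SF$ is strongly monotone, $F$ has a unique zero $x_*$, and
$$\mu\|x'-x\|\le\|F(x')-F(x)\|\le L\|x'-x\|.$$
The algorithms know $\mu$ and $L$, but not $P$.

If $P$ is known exactly, cutting planes in the concave variables can be combined with Nesterov's method [3] in the others. This gives a cost proportional to $\sqrt\kappa$ for fixed $m$; see Fomin and Gasnikov [4] for a recent refinement. The approach is fragile. For the Jacobian $\operatorname{diag}(-L,\mu)$, tilting the convex direction by an angle of order $\kappa^{-1/2}$ makes it concave.

When $P$ is unknown, high-index saddle dynamics with momentum has a local accelerated rate [5]. Su, Zhang and Zhao [6] obtain global dimension-free bounds, in terms of the spectral endpoints, for the larger class of uniformly nondegenerate functions. However, order $\kappa$ evaluations are necessary for symmetric indefinite linear systems, even with randomization [7, Theorem 2.8]. Any general improvement must therefore use more than the endpoints. To our knowledge, no global bound of smaller order was available in terms of $m$ without the exact splitting.

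We prove three such bounds for obtaining $\|F(x)\|\le\varepsilon\|F(x^0)\|$.

1. With no information on $P$, $O(m^2\kappa^6+m\sqrt\kappa\log(2\kappa)\log(1/\varepsilon))$ evaluations suffice (Corollary 3.1).
2. Given a subspace at a fixed angle smaller than $45^\circ$ from the range of $P$, the additive term disappears. The cost is $\sqrt\kappa\,(m\log\kappa)^{O(\log\log\kappa)}\log(2/\varepsilon)$ for large $\kappa$ (Theorem 4.1).
3. For $m=1$ and a Lipschitz Jacobian, no subspace needs to be given. A randomized method uses $\kappa^{1/2+o(1)}$ evaluations and Jacobian-vector products, times logarithmic factors (Theorem 5.1).

The first two methods are deterministic and use only values of $F$. Their bounds do not depend on $n$ and require no smoothness beyond Assumption 1.

The exponent $1/2$ cannot be lowered. Positive definite linear systems require order $\sqrt\kappa\log(1/\varepsilon)$ products, even with randomization [7, Theorem 1.3]. Appending $m$ decoupled concave variables places them in our class.

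Several ingredients are borrowed. Running an accelerated method until it contradicts its own hypothesis is the idea of Carmon, Duchi, Hinder and Sidford [8]. Our count of secant updates is the perceptron argument [9], and Jiang, Jin and Mokhtari [10] used online learning to update quasi-Newton matrices. Nesting accelerated methods through proximal subproblems follows [11], and the coordinates $x\pm\lambda S_0F(x)$ used below are Minty's [12]. What is new is that one inaccurate splitting produces many moderately conditioned subproblems that share the same unknown $P$. The cost of learning is then paid once for all of them.

Section 2 presents a method that either solves a system or finds a secant pair contradicting a model of $S$. Section 3 adds the secant update and proves global convergence. Section 4 contains the recursive acceleration, Section 5 treats $m=1$, and Section 6 concludes.

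**Notation.** Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. $J(x)$ is the Jacobian, and $\Pi_V$ is the orthogonal projector onto $V$. The letter $C$ and the symbol $O$ involve absolute constants only. Arithmetic is exact and is not counted.

## 2 A residual method that solves or refutes

The method receives $K\ge1$, a symmetric matrix $B$ with $\|B\|\le1$, and a procedure that returns a vector $h(x)$ at a requested point $x$. Answers are stored, so no point is evaluated twice. Define
$$\nu=\frac1K,\quad M=64K,\quad\omega=\frac1M,\quad\sigma=\frac\nu4,\quad\tau=\sqrt{\frac\sigma2},\quad N=\Big\lceil\frac{11\ln M}{\tau}\Big\rceil.$$

**Assumption 2.** $\|h(0)\|\le\nu/4$, and there are numbers $\phi(x)$ such that, for any two evaluated points $x$ and $x+s$,
$$\|h(x+s)-h(x)\|\le\|s\|+\omega^{15},\tag{2}$$
$$|\phi(x+s)-\phi(x)-\langle h(x),s\rangle|\le\tfrac12\|s\|^2+\omega^{15}.\tag{3}$$

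The numbers $\phi(x)$ are never computed. Two evaluated points $x$ and $x+s$ define the secant pair $(s,y)$, where $y=h(x+s)-h(x)$. We say that the pair *refutes* $B$ if
$$\|s\|\ge\omega^6\quad\text{and}\quad\langle By,s\rangle<\tfrac\nu2\|s\|^2.$$

Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue at most $1/2$. Put $r=\dim V$ and $W=V^\perp$.

**Algorithm 2.1.** At every step, stop as soon as two evaluated points refute $B$, and return that pair.

**Step 0.** Evaluate $h(0)$. Let $\Omega$ be the ball of radius $2$ about the origin in $V$.

**Step 1.** Execute Steps 1.1–1.3 at most $1+\lceil7r\ln M\rceil$ times, and then go to Step 3.

- **Step 1.1.** Let $t$ be the center of gravity of $\Omega$. Set $a_0=z_0=0$.
- **Step 1.2.** For $j=0,\dots,N-1$, define $b_j=(a_j+\tau z_j)/(1+\tau)$. If $\|b_j\|>M$, go to Step 2. Compute $g_j=\Pi_Wh(t+b_j)$. If $\|g_j\|\le\omega^4$, set $x=t+b_j$ and go to Step 1.3. Otherwise, set
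$$a_{j+1}=b_j-\tfrac12g_j,\qquad z_{j+1}=(1-\tau)z_j+\tau b_j-\tfrac\tau\sigma g_j.$$
If the loop is exhausted, go to Step 2.
- **Step 1.3.** If $\|h(x)\|\le\omega^2$, return $x$. Otherwise, replace $\Omega$ by $\{t'\in\Omega:\langle Bh(x),t'-t\rangle\le0\}$.

**Step 2.** Let $\mathcal A$ consist of the points $a_j$ and the evaluated points $b_j$ of the last loop. Evaluate $h(t+p)$ for all $p\in\mathcal A$. For all $p,p'\in\mathcal A$, start from $s_0=p'-p$ and iterate
$$q_i=\Pi_W[h(t+p+s_i)-h(t+p)]-\sigma s_i,\qquad s_{i+1}=s_i-\omega q_i,$$
until $\|s_i\|<\omega^6$. Evaluate $h$ also at the last point $t+p+s_i$. Then stop.

**Step 3.** Start from $x_0=0$. While $\|h(x_i)\|>\omega^4$, evaluate $h$ at $x_i+h(x_i)$ and at $x_{i+1}=x_i-\omega Bh(x_i)$. Then stop.

Step 1 is the method one would use if $V$ were the concave subspace. Steps 2 and 3 are slow residual iterations whose only purpose is to explain its failure.

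In the next two lemmas Assumption 2 holds. As long as no refutation occurs, every secant pair with $\|s\|\ge\omega^6$ satisfies
$$\langle By,s\rangle\ge\tfrac\nu2\|s\|^2,\qquad\|y\|\le\tfrac54\|s\|.\tag{4}$$

**Lemma 2.1.** *If Step 2 is reached, a refuting pair is found within $O(K^3\log^3(2K))$ evaluations, all at points of norm at most $M^2$.*

*Proof.* Suppose that no refutation occurs. By (2), $\|h(t)\|\le3$ and $\|g_j\|\le M+4$. Hence the points of $\mathcal A$ have norm at most $2M$.

Fix $p,p'\in\mathcal A$. The subspace $W$ is invariant under $B$, and $\frac12I\preceq B\preceq I$ on $W$. Put $\|s\|_B^2=\langle Bs,s\rangle$. While $\|s_i\|\ge\omega^6$, (4) gives
$$\langle Bq_i,s_i\rangle\ge\sigma\|s_i\|^2,\qquad\sigma\|s_i\|\le\|q_i\|\le\tfrac32\|s_i\|.$$
Since $\sigma=16\omega$, it follows that $\|s_{i+1}\|_B^2\le(1-\omega^2)\|s_i\|_B^2$. Thus $\|s_i\|\le\sqrt2\|s_0\|$, and the iteration ends after $O(M^2\log M)$ steps. There are at most $(2N+1)^2$ pairs $(p,p')$. This proves the bounds on the number and the norm of the evaluated points.

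Write $f(p)=\phi(t+p)$ and
$$E(s)=f(p+s)-f(p)-\langle h(t+p),s\rangle-\tfrac\sigma2\|s\|^2.$$
By (3),
$$E(s_{i+1})\le E(s_i)-\tfrac\omega2\|q_i\|^2+\omega^{15}\le E(s_i).$$
At the last iterate, (3) gives $E\ge-2\omega^{12}$. Therefore, for all $p,p'\in\mathcal A$,
$$f(p')\ge f(p)+\langle h(t+p),p'-p\rangle+\tfrac\sigma2\|p'-p\|^2-2\omega^{12}.\tag{5}$$

We now show that (5) is incompatible with the failure of Step 1.2. Let $\bar\jmath\le N$ be the index at which that loop was left. For $w\in\mathcal A$, define
$$\Phi_j=f(a_j)-f(w)+\tfrac\sigma2\|z_j-w\|^2.$$
For $j<\bar\jmath$, put $d_j=(1-\tau)(z_j-w)+\tau(b_j-w)$. By the convexity of the squared norm,
$$\tfrac\sigma2\|z_{j+1}-w\|^2\le(1-\tau)\tfrac\sigma2\|z_j-w\|^2+\tfrac{\tau\sigma}2\|b_j-w\|^2-\tau\langle g_j,d_j\rangle+\tfrac14\|g_j\|^2.$$
The definition of $b_j$ gives $\tau d_j=(1-\tau)(b_j-a_j)+\tau(b_j-w)$. Applying (5) with $p=b_j$, we get
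$$-\tau\langle g_j,d_j\rangle\le(1-\tau)f(a_j)+\tau f(w)-f(b_j)-\tfrac{\tau\sigma}2\|b_j-w\|^2+2\omega^{12}.$$
Moreover, $f(a_{j+1})\le f(b_j)-\frac38\|g_j\|^2+\omega^{15}$ by (3). Adding these inequalities and using $\|g_j\|>\omega^4$, we obtain
$$\Phi_{j+1}\le(1-\tau)\Phi_j-\omega^8/16.\tag{6}$$

Take first $w=0$. Then $\Phi_0=0$, so $\Phi_{\bar\jmath}\le0$. Together with (5) for $p=0$, this gives
$$\tfrac\sigma2\big(\|a_{\bar\jmath}\|^2+\|z_{\bar\jmath}\|^2\big)\le3\|a_{\bar\jmath}\|+2\omega^{12}.$$
Both norms are therefore at most $7/\sigma<M$. So the loop was not left because of the size of $b_{\bar\jmath}$, and $\bar\jmath=N$.

Take now $w=a_N$. Then $\Phi_N\ge0$, and $\Phi_0\le3\|w\|+2\omega^{12}\le7M$ by (5). Since $(1-\tau)^N\le\omega^{11}$, (6) yields $\Phi_N\le7\omega^{10}-\omega^8/16<0$. This is a contradiction. $\square$

**Lemma 2.2.** *If Step 3 is reached, a refuting pair is found within $O(K^2\log(2K))$ evaluations, all at points of norm at most $M^2$.*

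*Proof.* Suppose that no refutation occurs, and write $h_i=h(x_i)$. While $\|h_i\|>\omega^4$, (4) with $s=h_i$ gives $\|Bh_i\|\ge\omega\|h_i\|$. So (4) applies also to $s=-\omega Bh_i$, and
$$\|Bh_{i+1}\|^2\le\big(1-\nu\omega+\tfrac{25}{16}\omega^2\big)\|Bh_i\|^2\le(1-\omega^2)\|Bh_i\|^2.$$
Summing the steps shows that $\|x_i\|\le32$, whence $\|h_i\|\le33$. After $O(M^2\log M)$ steps the iteration reaches a point $x^\dagger$ with $\|h(x^\dagger)\|\le\omega^4$. Comparing $x^\dagger$ with $0$ in (4), we find $\|x^\dagger\|\le1$. Let $t^\dagger=\Pi_Vx^\dagger$.

Consider a cut made at Step 1.3 with the points $t$ and $x$. Put $g=\Pi_Vh(x)$, $s=x-x^\dagger$ and $y=h(x)-h(x^\dagger)$. Then $\|y-g\|\le2\omega^4$, and $\|s\|\ge\omega^2/2$ by (2). Since $V$ is invariant under $B$, (4) implies
$$\langle Bg,t-t^\dagger\rangle=\langle Bg,s\rangle\ge\tfrac\nu4\|s\|^2,\qquad\|Bg\|\le2\|s\|.$$
Thus $Bg\ne0$, and the cut retains the ball of radius $\omega^3$ about $t^\dagger$ in $V$.

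By Grünbaum's inequality [13], a cut through the center of gravity retains at most the fraction $1-1/\mathrm e$ of the volume. Hence
$$(1-1/\mathrm e)^{1+\lceil7r\ln M\rceil}\ge(\omega^3/2)^r,$$
which is false. $\square$

Counting the evaluations of Step 1, we obtain the following result.

**Theorem 2.1.** *Under Assumption 2, Algorithm 2.1 ends in one of two ways.*

- *It returns $x$ with $\|h(x)\|\le\omega^2$, after $O((r+1)\sqrt K\log^2(2K))$ evaluations.*
- *It returns a refuting pair, after at most $O(K^3\log^3(2K))$ evaluations more than that bound.*

*All evaluated points have norm at most $M^2$.*

The bounds on the number and the norm of the requests use Assumption 2 only at points that were evaluated earlier. They therefore hold for every initial part of a run on which that assumption holds.

## 3 Global convergence

A *task* consists of a map $H\in\mathcal F(L/K,L)$, a point $x^0$, and a number $\Gamma\ge\|H(x^0)\|$ with $\Gamma>0$. Values $\tilde H$ of $H$ are available with errors at most $\Gamma M^{-18}$. We consider a sequence of tasks that share $K$ and $S$. Everything else may change from one task to the next.

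**Algorithm 3.1.** Set $B=I$. For each task, execute the following steps.

**Step 1.** Put $U=M\Gamma/(8L)$ and $h(\xi)=\tilde H(x^0+U\xi)/(LU)$. Run Algorithm 2.1.

**Step 2.** If it returns a point $\xi$, output $x^0+U\xi$, and keep $B$ for the next task.

**Step 3.** If it returns a refuting pair $(s,y)$, replace $B$ by
$$B+\frac\nu8\,\frac{ys^T+sy^T}{2\|s\|^2}.$$
Clip the eigenvalues of this matrix to $[-1,1]$, and go to Step 1.

**Theorem 3.1.** *For each task, Algorithm 3.1 outputs $x$ with $\|H(x)\|\le\Gamma/(256K)$, and it evaluates $H$ only within distance $M^3\Gamma/L$ of $x^0$. Any $q$ tasks, possibly chosen adaptively, require in total at most*
$$C\big(q\,m\sqrt K\log^2(2K)+m^2K^6\big)$$
*evaluations.*

*Proof.* The vector $h(\xi)$ is within $\omega^{18}$ of the value of a map in $\mathcal F(\nu,1)$, and $\|h(0)\|\le16\omega=\nu/4$. Taking for $\phi$ the potential of that map, we see that Assumption 2 holds on the ball of radius $M^2$. So Theorem 2.1 applies. On output,
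$$\|H(x)\|\le2LU\omega^2=\Gamma/(256K).$$

Let $(s,y)$ refute $B$, and put $Y=(ys^T+sy^T)/(2\|s\|^2)$. By (1), $\langle Sy,s\rangle\ge\frac34\nu\|s\|^2$. Therefore,
$$\operatorname{tr}((S-B)Y)\ge\nu/4,\qquad\|Y\|_F\le5/4.$$
Clipping is the Frobenius projection onto a convex set that contains $S$. Hence each update reduces $\|B-S\|_F^2$ by at least
$$\frac{\nu^2}{16}-\frac{25\nu^2}{1024}\ge\frac{\nu^2}{32}.$$

Initially $\|B-S\|_F^2=4m$, so there are at most $128mK^2$ updates. Moreover, $\|B-I\|_F\le4\sqrt m$ throughout, which gives $r\le64m$. The count follows from Theorem 2.1. $\square$

**Corollary 3.1.** *Let Assumption 1 hold and $0<\varepsilon<1$. From any $x^0$, and with no information on $P$, a deterministic method obtains $\|F(x)\|\le\varepsilon\|F(x^0)\|$ with*
$$O\big(m^2\kappa^6+m\sqrt\kappa\,\log(2\kappa)\log(1/\varepsilon)\big)$$
*evaluations of $F$.*

*Proof.* Solve $\lceil\log(1/\varepsilon)/\log(256\kappa)\rceil$ consecutive tasks with $H=F$ and $K=\kappa$. $\square$

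## 4 Acceleration

The term $m^2K^6$ is harmless when there are many tasks and $K$ is moderate. We now create this situation from a single ill-conditioned system.

**Assumption 3.** We are given $c\in(0,1]$ and an orthogonal projector $P_0$ of rank $m$ such that $\|P-P_0\|^2\le(1-c)/2$.

If $\vartheta$ is the largest principal angle between the two ranges, this says that $\cos2\vartheta\ge c$. Put $S_0=I-2P_0$. From the identity $SS_0+S_0S=2I-4(P-P_0)^2$ we get
$$\langle Sv,S_0v\rangle\ge c\|v\|^2\quad\text{for all }v.\tag{7}$$

For a gradient map $H=\nabla\varphi$ and a symmetric matrix $S_0$, define
$$Z_\lambda(x)=x+\lambda S_0H(x),\qquad\psi_\lambda(x)=\lambda\varphi(x)+\tfrac{\lambda^2}2\langle S_0H(x),H(x)\rangle.$$
Let $\Delta$ denote the increment from $x$ to $x'$. A direct expansion gives
$$\Delta\psi_\lambda-\langle\lambda H(x),\Delta Z_\lambda\rangle=\lambda\big[\Delta\varphi-\langle H(x),\Delta x\rangle\big]+\tfrac{\lambda^2}2\langle S_0\Delta H,\Delta H\rangle.\tag{8}$$

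**Lemma 4.1.** *Let $H\in\mathcal F(\mu,L)$ have the zero $x_*$, let Assumption 3 hold, and let $0<\lambda\le c/\mu$. For every $z$, the map*
$$H_z(x)=H(x)+\lambda^{-1}S_0(x-z)$$
*belongs to $\mathcal F(c/\lambda,L+1/\lambda)$. If $x(z)$ is its zero, then*
$$G(z)=H(x(z))=\lambda^{-1}S_0(z-x(z))$$
*belongs to $\mathcal F(\mu/2,1/(c\lambda))$, and $G(x_*)=0$.*

*Proof.* The first assertion follows from (7). Note that $z=Z_\lambda(x(z))$ and $x(x_*)=x_*$.

For two values of $z$, let $s$ and $y$ be the increments of $x(z)$ and $G(z)$. Then $\Delta z=s+\lambda S_0y$. By (1), (7) and the Cauchy–Schwarz inequality,
$$\langle Sy,\Delta z\rangle\ge\mu\|s\|^2+c\lambda\|y\|^2\ge\Big(\frac1\mu+\frac\lambda c\Big)^{-1}\|\Delta z\|^2.$$
This gives both constants. In particular, $s$ and $y$ are bounded by multiples of $\|\Delta z\|$. So (8) shows that $G$ is the gradient of $\lambda^{-1}\psi_\lambda(x(z))$. $\square$

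Thus $G$ is better conditioned than $H$ and has the same zero. Furthermore, $G$ and all the maps $H_z$ satisfy (1) with the same $S$.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold and $0<\varepsilon<1$. From any $x^0$, a deterministic method obtains $\|F(x)\|\le\varepsilon\|F(x^0)\|$ with at most*
$$\sqrt\kappa\,\Big(\frac mc\log(16\kappa)\Big)^{C\log\log(16\kappa)}\log\frac2\varepsilon$$
*evaluations of $F$.*

*Proof.* For each ratio $\kappa$, we construct a *halving procedure* with parameters $T(\kappa)$ and $D(\kappa)$. It receives $H\in\mathcal F(\mu,L)$ with $L/\mu=\kappa$, a point $x^0$, and a bound $R\ge\|x^0-x_*\|$. It returns a point within $R/2$ of $x_*$. It uses at most $T(\kappa)$ evaluations, all within $D(\kappa)R$ of $x^0$, and it tolerates errors of size $LR/D(\kappa)$.

One task of Algorithm 3.1, with $\Gamma=LR$, is such a procedure. Its parameters are $T=Cm^2\kappa^6$ and $D=(64\kappa)^{18}$. We use it when $\kappa\le(2/c)^{24}$.

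Suppose that $\kappa>(2/c)^{24}$. Define
$$\lambda=\frac{\kappa^{1/12}}L,\qquad K=\frac2c\,\kappa^{1/12},\qquad\kappa'=\frac2c\,\kappa^{11/12}.$$
Then $\lambda\le c/\mu$, $\kappa'\le\kappa^{23/24}$, and $M=64K\le\kappa^{3/8}$. By Lemma 4.1, $G$ has ratio $\kappa'$, and each $H_z$ belongs to $\mathcal F(2L/K,2L)$.

Apply to $G$ the halving procedure for $\kappa'$, from $x^0$ and with the same $R$. Write $T'$ and $D'$ for its parameters. Its output is the required point, because $G$ and $H$ have the same zero. It remains to answer its requests.

When it requests $G(z)$, we have
$$\|z-x(z)\|=\lambda\|G(z)\|\le\|z-x_*\|/c\le R_0,\qquad R_0=2D'R/c.$$
Starting from $z$, halve the bound on the distance to $x(z)$ a total of $\lceil\log_2(2D'^2)\rceil$ times. Each halving is a task of Algorithm 3.1 for $H_z$. *The matrix $B$ is kept across all halvings and all requests.*

The resulting point $\tilde x$ is within $R/(cD')$ of $x(z)$. Hence $\lambda^{-1}S_0(z-\tilde x)$ approximates $G(z)$ with error at most $R/(c\lambda D')$, as required.

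The radii used in these tasks lie between $R/D'$ and $R_0$. So it suffices to know $H$ with error $LR/(M^{18}D')$. All evaluations take place within distance
$$D'R+(2+M^3)R_0\le M^5D'R$$
of $x^0$. We may therefore take $D(\kappa)=M^{18}D'\le\kappa^7D'$. By induction, $D(\kappa)\le(64\kappa)^{168}$.

Theorem 3.1 now gives
$$T(\kappa)\le C\big(T'm\sqrt K\log^3\kappa+m^2K^6\big).$$
Since $K\kappa'=4\kappa/c^2$ and $K^6=64\sqrt\kappa/c^6$, we obtain
$$\frac{T(\kappa)}{\sqrt\kappa}\le\frac{Cm\log^3\kappa}c\,\frac{T(\kappa')}{\sqrt{\kappa'}}+\frac{Cm^2}{c^6}.$$
The recursion has depth $O(\log\log(16\kappa))$, and at its base $T/\sqrt\kappa\le Cm^2(2/c)^{132}$. Thus
$$T(\kappa)\le\sqrt\kappa\,\Big(\frac mc\log(16\kappa)\Big)^{C\log\log(16\kappa)}.$$
To finish, start with $R=\|F(x^0)\|/\mu$ and halve $\lceil\log_2(\kappa/\varepsilon)\rceil$ times. The extra logarithm of $\kappa$ is absorbed by increasing $C$. $\square$

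The threshold of $45^\circ$ is natural, as in the $\tan2\theta$ theorem of Davis and Kahan [14]. The negative eigenspace of any Jacobian lies strictly inside it.

**Lemma 4.2.** *Let Assumption 1 hold, and let $F$ be continuously differentiable near $x$. Then $J=J(x)$ has $m$ eigenvalues at most $-\mu$, and its other eigenvalues are at least $\mu$. Let $P_0$ project onto its negative eigenspace. If*
$$\langle SJv,v\rangle\ge c\,|\langle Jv,v\rangle|$$
*on that eigenspace, then Assumption 3 holds. This is always so for $c=\mu/|\lambda_{\min}(J)|$.*

*Proof.* By (1), $\langle SJv,v\rangle\ge\mu\|v\|^2$. So $J\preceq-\mu I$ on the range of $P$ and $J\succeq\mu I$ on its kernel. The statement on the eigenvalues follows from the min-max principle, and the last assertion is immediate.

Let $v$ be a unit eigenvector of $P_0SP_0$ in the range of $P_0$, with eigenvalue $\theta$. Since $Jv$ belongs to that range,
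$$\langle SJv,v\rangle=\theta\langle Jv,v\rangle=-\theta\,|\langle Jv,v\rangle|.$$
Hence $\theta\le-c$. This means that $\|(I-P)P_0\|^2\le(1-c)/2$. For projectors of equal rank, that norm equals $\|P-P_0\|$. $\square$

**Remark.** Suppose that, at a single point,
$$|\langle Jp,q\rangle|^2\le\beta^2\langle Jp,p\rangle\,|\langle Jq,q\rangle|$$
for all $p$ in the kernel and $q$ in the range of $P$. Then Lemma 4.2 applies with $c=1/(1+\beta)$. The constant $c$ can be small only where the coupling between the two subspaces dominates.

## 5 Systems of index one

We now remove Assumption 3 when $m=1$, which is the case of a mountain pass. The method first treats the negative eigenvector at $x^0$ as if it were the concave direction. If this fails, it locates a point whose negative eigenvector is noticeably different. The two eigenvectors together provide the subspace that Theorem 4.1 needs.

Throughout this section, Assumption 1 holds with $P=uu^T$, and $J$ is Lipschitz with constant $L_2$. The method need not know $L_2$. Define
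$$\eta=\frac{L_2\|F(x^0)\|}{\mu^2},\qquad\Lambda=\exp\big(C\sqrt{\log(2\kappa)}\,\log\log(16\kappa)\big).$$
The constant in $\Lambda$ may increase from line to line. Note that $\Lambda=\kappa^{o(1)}$.

Let $v(x)$ be a unit eigenvector for the negative eigenvalue of $J(x)$. By Lemma 4.2, $\langle v(x),u\rangle^2\ge1/2$. Put
$$Q=4\exp\sqrt{\ln\kappa},\qquad\gamma=\frac1{4Q},\qquad\theta=\frac{\gamma^2}{10^4},\qquad\lambda_j=\frac{Q^j}{3L}.$$
Let $\ell$ be the least index with $\lambda_\ell\ge8/\mu$. Then $Q^\ell<24\kappa Q$ and $\ell\le4+\sqrt{\ln\kappa}$.

Assume for the moment that a routine supplies, for any $x$, a unit vector $\tilde v(x)$ within $\theta$ of $v(x)$ or of $-v(x)$. Set $S_0=I-2\tilde v(x^0)\tilde v(x^0)^T$, and define $Z_\lambda$ and $\psi_\lambda$ as in Section 4, with $H=F$. We no longer know that $Z_\lambda$ is invertible.

The *$j$-ratio* of two distinct points is
$$\|\Delta Z_{-\lambda_j}\|\,/\,\|\Delta Z_{\lambda_j}\|\in[0,\infty].$$
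The pair is *$j$-bad* if this ratio exceeds $1+\gamma$.

**Lemma 5.1.** *For $0\le j\le\ell$ there is a procedure $\mathcal R_j$ with the following properties. Given $x$ and $z$, put $\Gamma=\|Z_{\lambda_j}(x)-z\|$. The procedure returns either a point $x'$ with $\|Z_{\lambda_j}(x')-z\|\le\Gamma/2$, or an $i$-bad pair with $i<j$. It uses at most $\sqrt\kappa\,\Lambda$ evaluations, all within $(2\kappa)^C\Gamma$ of $x$.*

*Proof.* For $j=0$, take $x'=x-(Z_{\lambda_0}(x)-z)$. This works because $\lambda_0L=1/3$.

We construct $\mathcal R_{j+1}$ from $\mathcal R_j$, assuming that $\Gamma>0$. Write $\lambda=\lambda_j$ and $U=5\Gamma$. Run Algorithm 2.1 with $B=S_0$ and $K=10Q$.

To answer a request $\xi$, call $\mathcal R_j$ repeatedly from $x$, with target $Z_\lambda(x)+U\xi$, until a point $x_\xi$ is found such that
$$\hat\xi=\frac{Z_\lambda(x_\xi)-Z_\lambda(x)}U\quad\text{satisfies}\quad\|\hat\xi-\xi\|\le\omega^{15}.$$
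For $\xi=0$, take $x_\xi=x$. Stop if $\mathcal R_j$ returns a bad pair, or if $x_\xi$ forms a $j$-bad pair with the point of an earlier request. Otherwise, answer
$$h(\xi)=\frac{S_0(Z_{Q\lambda}(x_\xi)-z)}{8QU}.$$
Note that $\|h(0)\|=\nu/4$.

Consider two answered requests, and let $d=\Delta Z_\lambda=U\Delta\hat\xi$. We have
$$2\Delta x=d+\Delta Z_{-\lambda},\qquad2\lambda S_0\Delta F=d-\Delta Z_{-\lambda}.$$
Since the pair is not $j$-bad,
$$\|\Delta x\|,\ \lambda\|\Delta F\|\le(1+\tfrac\gamma2)\|d\|,\qquad\langle\lambda S_0\Delta F,d\rangle\ge-\tfrac\gamma2\|d\|^2.\tag{9}$$
From $\Delta Z_{Q\lambda}=d+(Q-1)\lambda S_0\Delta F$ we deduce that
$$\|\Delta h\|\le\tfrac14\|\Delta\hat\xi\|,\qquad\langle S_0\Delta h,\Delta\hat\xi\rangle\ge\frac7{64Q}\|\Delta\hat\xi\|^2\ge\nu\|\Delta\hat\xi\|^2.\tag{10}$$
As $\|\Delta\hat\xi-\Delta\xi\|\le2\omega^{15}$, inequality (2) holds, and no pair refutes $S_0$.

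To verify (3), pass from one point to the other along the range and the kernel of $P$, in both orders. Concavity and convexity show that $\Delta\varphi-\langle F,\Delta x\rangle$, with $F$ taken at the first point, lies between $\langle\Delta F,P\Delta x\rangle$ and $\langle\Delta F,(I-P)\Delta x\rangle$. Its modulus is thus at most $\|\Delta F\|\|\Delta x\|$. Define
$$\Psi=\frac1{8U^2}\Big[\frac1{2Q}\langle S_0(Z_\lambda-z),Z_\lambda-z\rangle+\Big(1-\frac1Q\Big)\psi_\lambda\Big].$$
By (8) and (9),
$$|\Delta\Psi-\langle h(\xi),\Delta\hat\xi\rangle|\le\tfrac14\|\Delta\hat\xi\|^2.$$
Put $\phi(\xi)=\Psi(x_\xi)+\langle h(\xi),\xi-\hat\xi\rangle$. For requests $\xi$ and $\xi'$,
$$\Delta\phi-\langle h(\xi),\Delta\xi\rangle=\Delta\Psi-\langle h(\xi),\Delta\hat\xi\rangle+\langle\Delta h,\xi'-\hat\xi'\rangle.$$
Together with (10), this gives (3).

By Theorem 2.1, either a bad pair interrupts the run, or Step 1 returns $\xi$ with $\|h(\xi)\|\le\omega^2$. In the latter case, $x'=x_\xi$ has residual at most $8QU\omega^2\le\Gamma/2$.

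Each request needs $O(\log Q)$ calls to $\mathcal R_j$. Let $t_j$ bound the cost of a call that returns a point, and let $t_j'$ bound the cost of any call. At most one inner call returns a bad pair, so
$$t_{j+1}\le C\sqrt Q\log^3Q\;t_j,\qquad t_{j+1}'\le CQ^4t_j+t_j'.$$
The bounds on $Q^\ell$ and $\ell$ give $t_j'\le\sqrt\kappa\,\Lambda$.

Finally, the residuals of the inner calls for one request add up to at most $2UM^2=10M^2\Gamma$. By induction, $\mathcal R_j$ stays within $(10M^2)^j\Gamma\le(2\kappa)^C\Gamma$ of $x$. $\square$

For unit vectors, write $\operatorname{dist}(v,w)=\|vv^T-ww^T\|$, the sine of the angle between their lines. Call $x$ a *witness* if $\operatorname{dist}(\tilde v(x),\tilde v(x^0))\ge\gamma/5$.

**Lemma 5.2.** *Suppose that we have a $j$-bad pair, with $j\le\ell$, whose points are at distance at most $(2\kappa)^C\|F(x^0)\|/\mu$. Then a witness can be found with $\sqrt\kappa\,\Lambda\log^2(2+\eta)$ evaluations and $O(\log^3(2\kappa)\log(2+\eta))$ calls to the eigenvector routine.*

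*Proof.* For a pair at level $j$, put
$$a=\|\Delta x\|,\qquad b=\lambda_j\|\Delta F\|,\qquad p=\lambda_j\langle S_0\Delta F,\Delta x\rangle.$$
Then $\|\Delta Z_{\pm\lambda_j}\|^2=a^2+b^2\pm2p$.

A $0$-ratio never exceeds $2$, because $b\le a/3$ at that level. If a $j$-ratio exceeds $2$, then $-p>\frac3{10}(a^2+b^2)$. The square of the $(j-1)$-ratio then exceeds $1+1.2/Q\ge(1+\gamma)^2$, so the pair is $(j-1)$-bad. Whenever this happens, we move down one level.

At a fixed level, with $j$-ratio at most $2$, perform the following steps for $i=1,2,\dots$. Let $(x,x')$ be the current pair, and let $d=\Delta Z_{\lambda_j}$.

1. Stop if $x$ is a witness.
2. By repeated calls to $\mathcal R_j$ from $x$, find $x''$ such that $Z_{\lambda_j}(x'')$ is within $\gamma2^{-i-4}\|d\|$ of the midpoint of $Z_{\lambda_j}(x)$ and $Z_{\lambda_j}(x')$. If a bad pair is returned instead, continue with that pair at its own, lower, level.
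3. Of the pairs $(x,x'')$ and $(x'',x')$, keep the one with the larger $\|\Delta Z_{-\lambda_j}\|$. Move down one level if its ratio exceeds $2$.

Each such step multiplies $\|d\|$ by at most $0.6$ and divides the ratio by at most $1+\gamma2^{-i-3}$. So, while the level is unchanged, the ratio remains above $1+\gamma/2$, and $\|\Delta x\|\le\frac32\|d\|$. The lower bound on the ratio implies that
$$-p>\frac\gamma{2+\gamma}\,ab\ge0.48\,\gamma\,ab.\tag{11}$$

Suppose that $L_2\|\Delta x\|\le\gamma\mu/50$. Then $\|\Delta F-J(x)\Delta x\|\le0.01\gamma\|\Delta F\|$. With $\Sigma=I-2v(x)v(x)^T$, the matrix $\Sigma J(x)$ is positive definite. Consequently,
$$p\ge-\big(\|S_0-\Sigma\|+0.01\gamma\big)ab.$$
By (11), $\operatorname{dist}(v(x),\tilde v(x^0))\ge0.235\gamma$. So $x$ is a witness.

It remains to count. By Lemma 5.1, the work at one level increases the distance between the points of the pair by a factor of at most $(2\kappa)^C$. There are at most $\ell+1$ levels, so this distance never exceeds $(2\kappa)^{C\ell}\|F(x^0)\|/\mu$. Each level therefore has $O(\log^2(2\kappa)+\log(2+\eta))$ steps. Step $i$ needs $O(i+\log Q)$ calls to $\mathcal R_j$. The stated bounds follow. $\square$

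**Theorem 5.1.** *Let Assumption 1 hold with $m=1$, let $J$ be $L_2$-Lipschitz, and let $0<\varepsilon,\beta<1$. There is a randomized method that uses no information on $P$ and has the following property. From any $x^0$, with probability at least $1-\beta$, it obtains $\|F(x)\|\le\varepsilon\|F(x^0)\|$ after at most*
$$\sqrt\kappa\;\Lambda\,\Big[\log\frac2\varepsilon+\log^2(2+\eta)\,\log\frac{2n}\beta\Big]$$
*evaluations of $F$ and Jacobian-vector products.*

*Proof.* From the current point $x$, call $\mathcal R_\ell$ twice with target $z=x$. If both calls return points, the last point $x'$ satisfies
$$\|x'-x+\lambda_\ell S_0F(x')\|\le\tfrac14\lambda_\ell\|F(x)\|.$$
Moreover,
$$\|x'-x\|\le\frac{\|F(x)\|+\|F(x')\|}\mu\le\frac{\lambda_\ell}8\big(\|F(x)\|+\|F(x')\|\big).$$
Hence $\|F(x')\|\le\frac12\|F(x)\|$. Repeat this until the tolerance is met or a bad pair appears.

In the latter case, Lemma 5.2 provides a witness $x^1$. Put $v_i=v(x^i)$ for $i=0,1$, with signs such that $\langle v_i,u\rangle\ge1/\sqrt2$. Then
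$$\chi=\operatorname{dist}(v_0,v_1)\ge\gamma/5-2\theta\ge\gamma/6,\qquad2\le\|v_0+v_1\|^2\le4-\chi^2.$$
The normalized sum $w$ of $v_0$ and $v_1$ thus satisfies
$$2\langle w,u\rangle^2-1\ge\frac{\chi^2}{4-\chi^2}\ge\frac{\gamma^2}{144}.$$

One of the two normalized vectors $\tilde v(x^0)\pm\tilde v(x^1)$ is, up to sign, within $3\theta$ of $w$. Its projector satisfies Assumption 3 with $c=\gamma^2/200$. Run the method of Theorem 4.1 for both candidates, abandoning a run that breaks down or exceeds its budget, and check the residuals. One run succeeds. For this value of $c$, the budget is at most $\sqrt\kappa\,\Lambda\log(2/\varepsilon)$.

It remains to implement the eigenvector routine. Apply the Chebyshev polynomial of degree $k$ in $I-2J(x)/L$ to a standard Gaussian vector $g$, and normalize. The polynomial has modulus at most $1$ at the positive eigenvalues of $J(x)$. At the negative one it is at least $\frac12(1+2/\sqrt\kappa)^k$. With probability at least $1-\beta'$,
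$$|\langle g,v(x)\rangle|\ge\beta'/2\quad\text{and}\quad\|g\|^2\le2n/\beta'.$$
So $k=O(\sqrt\kappa\log(n/(\theta\beta')))$ products give the accuracy $\theta$. Use $\beta'=\beta/(2i^2)$ in the $i$th call. All calls then succeed with probability at least $1-\beta$, and Lemma 5.2 bounds their number. $\square$

## 6 Conclusions

Under Assumption 1, a small number of negative eigenvalues permits the exponent $1/2$ of convex minimization, although the splitting is not known exactly. For fixed $m$, this holds globally once a subspace at a fixed angle smaller than $45^\circ$ is available. For $m=1$ and a Lipschitz Jacobian, the method finds what it needs by itself. Secant pairs are used to correct a model of the reflection $S$, and the number of corrections does not depend on the dimension.

These are results on evaluation complexity. The constants are large, the methods store many secant pairs, and no numerical experiments are reported. In particular, we do not claim these bounds for the algorithm of [1], or that its test problems satisfy Assumption 1 globally.

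Two questions remain open. For $m\ge2$ and no initial subspace, we have proved the exponent $1/2$ only with the additive term of Corollary 3.1. We also do not know whether the factor that multiplies $\sqrt\kappa$ in Theorem 4.1 can be made polynomial in $m$ and $\log\kappa$.
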